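\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{A-\arabic{assum}}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spn}{\operatorname{sp}}
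\newcommand{\sm}{\operatorname{sm}}
\newcommand{\NC}{\mathsf N_{\mathcal C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Finite-Sample Bounds for Mean-Field Games\\ without Restarts or Coverage: The Exponent Is $2-2/S$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many interactions are needed to reach exploitability $\eps$ in an entropy-regularized stationary Mean-Field Game with $S$ states and a monotone population operator. \citet{ocello} proved an upper bound of $\tO(\eps^{-6})$, assuming strict monotonicity, a discount factor below one, and restarts that cover every state. We remove these three requirements. For every $S\ge2$, the minimax sample complexity is then $\eps^{-2+2/S}$, up to logarithms and factors polynomial in the model parameters. The upper bound uses a single trajectory, allows several equilibria, and is uniform in the discount factor, including the ergodic case. When covering restarts are available, the complexity falls to $\tO(\eps^{-1})$, which is also optimal.
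\end{abstract}

\section{Introduction}

Many systems consist of a large number of similar agents, each of whom reacts to the others only through their distribution. Mean-Field Games (MFG) describe such systems by one representative agent and one population \citep{huang06,lasry07}. In a stationary Mean-Field Nash Equilibrium (MFNE), the agent responds optimally to the population, and this response leaves the population unchanged. When the dynamics are unknown, the equilibrium has to be learned from interactions.

\citet{ocello} study this problem for regularized games whose population update satisfies a one-sided Lipschitz condition with constant below one. Their main result is that a trust-region method, MF-TRPO, reaches exploitability $\eps$ after $\tO(\eps^{-6})$ interactions. They use a discounted criterion as a proxy for the ergodic one. They also assume that the learner can restart from a distribution with a finite concentrability coefficient. This forces the restart distribution to charge every state, so the learner never has to explore.

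We find the optimal dependence on $\eps$ with and without this coverage assumption. The two rates differ as soon as $S\ge3$. The reason is particular to games: a small change in the population can open a transition to a state that the learner has never seen.

\paragraph{Related works.}
Most finite-sample results for stationary MFG assume a contraction, following \citet{guo19}. Examples are the $\tO(\eps^{-4})$ bound of \citet{zaman23}, the $\tO(\eps^{-2})$ bound of \citet{yardim23} on the distance to equilibrium (up to a finite-population bias), and the analysis of \citet{zhang25}. For the ergodic regularized game, \citet{akbas26} obtain errors of order $n^{-1/2}$ from $n$ samples, assuming a generative model, a minorization condition and a contraction. Regularized exploitability is quadratic in a uniform policy error, so an $n^{-1/2}$ distance bound already points to the rate $\eps^{-1}$ for contractive games with coverage. Our main results need neither property. \citet{zeng25} obtain $\tO(\eps^{-4})$ for a different class, the unregularized herding games. Exploration in finite-horizon MFG is treated by \citet{hyh24} and \citet{hhk24}, with bounds that depend on the complexity of a given model class. We assume only Lipschitz dependence on the population. Appendix~\ref{app:related} credits the tools that we use.

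\paragraph{Contributions.}
We work with the interaction model and the exploitability of \citet{ocello}, and introduce an algorithm called \texttt{MF-Cut}.
\begin{enumerate}
\item Without restarts, coverage or strict monotonicity, $\tO(\eps^{-2+2/S})$ interactions suffice, uniformly over discount factors $\gamma\in[0,1]$ (Theorem~\ref{thm:main}(i)).
\item With covering restarts, and so under the assumptions of \citet{ocello}, $\tO(\eps^{-1})$ interactions suffice. This rate also holds without restarts if the kernel is Lipschitz in Hellinger distance (Theorem~\ref{thm:main}(ii)--(iii)).
\item Both exponents are optimal for every $S\ge2$, even among contractive games whose best responses mix in one step (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}).
\end{enumerate}
\texttt{MF-Cut} is model-based, and we make no claim about the rate of MF-TRPO itself. Optimality refers to the dependence on $\eps$. The polynomial factors are not optimized.

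\section{Framework}

\paragraph{Notations.}
The state and action spaces $\cS,\cA$ have sizes $S,A\ge2$, and $\cP(\cS)$ is the simplex. Distributions are row vectors, and inequalities between vectors are coordinatewise. We write $\spn(f)=\max f-\min f$. A vector $x$ is \emph{zero-sum} if its coordinates add up to zero. In that case $|\ip xf|\le\frac12\|x\|_1\spn(f)$.

The game has a kernel $P(\cdot|s,a,\mu)$ and a reward $r(s,a,\mu)\in[0,1]$, where $\mu\in\cP(\cS)$. A policy $\pi:\cS\to\cP(\cA)$ induces the matrix $P^\pi_\mu(s,s')=\sum_a\pi(a|s)P(s'|s,a,\mu)$. Its stationary distribution, unique by \ref{a:mix} below, is $\lambda_{\pi,\mu}$.

\paragraph{Problem formulation.}
Fix $\eta>0$ and $\gamma\in[0,1]$. The occupation measure $d^\pi_{\xi,\mu}$ is $(1-\gamma)\sum_{t\ge0}\gamma^t\xi(P^\pi_\mu)^t$ if $\gamma<1$, and $\lambda_{\pi,\mu}$ if $\gamma=1$. In both cases
\begin{equation}\label{eq:flow}
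d^\pi_{\xi,\mu}(I-\gamma P^\pi_\mu)=(1-\gamma)\xi .
\end{equation}
The agent maximizes
\[
J(\pi,\mu,\xi)=\ip{d^\pi_{\xi,\mu}}{r^\pi_\mu},\qquad
r^\pi_\mu(s)=\sum_a\pi(a|s)\bigl[r(s,a,\mu)-\eta\log\pi(a|s)\bigr].
\]
We have $0\le r^\pi_\mu\le R:=1+\eta\log A$. For $\gamma=1$ this is the ergodic criterion. For $\gamma<1$ it is the discounted criterion times $1-\gamma$. To pass to the normalization of \citet{ocello}, replace $\eps$ by $(1-\gamma)\eps$ in both our upper and our lower bounds.

Let $\sm(q)\propto e^{q/\eta}$ be the softmax, let $(P_\mu V)(s,a)=\sum_{s'}P(s'|s,a,\mu)V(s')$, and define
\[
(T_\mu V)(s)=\eta\log\sum_a\exp\bigl\{[r(s,a,\mu)+\gamma(P_\mu V)(s,a)]/\eta\bigr\}.
\]
There are a function $V_\mu$, unique up to an additive constant, and a scalar $g_\mu$ with $T_\mu V_\mu=V_\mu+g_\mu$ (Appendix~\ref{app:bellman}). We put
\[
Q_\mu=r(\cdot,\cdot,\mu)+\gamma P_\mu V_\mu,\quad \pi_\mu(\cdot|s)=\sm(Q_\mu(s,\cdot)),\quad K_\mu=P_\mu^{\pi_\mu},\quad \lambda_\mu=\lambda_{\pi_\mu,\mu}.
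\]
The policy $\pi_\mu$ is the regularized best response to $\mu$.

\paragraph{Interactions with the environment.}
In a \textbf{step} from the current state $s$, the learner chooses $a$ and $\mu$, observes $r(s,a,\mu)$, and moves to $s'\sim P(\cdot|s,a,\mu)$. A \textbf{reset}, when available, draws a new state from a fixed distribution $\nu$. Each operation counts as one interaction. The initial state is arbitrary.

\paragraph{Nash equilibrium and exploitability.}
A pair $(\pi_\star,\mu_\star)$ is an MFNE if $\pi_\star$ maximizes $J(\cdot,\mu_\star,\mu_\star)$ and $\mu_\star=\lambda_{\pi_\star,\mu_\star}$.

\begin{definition}
The exploitability of $(\pi,\mu)$ is
\[
\phi(\pi,\mu)=\max_{\pi'}J(\pi',\lambda,\lambda)-J(\pi,\lambda,\lambda),\qquad\lambda=\lambda_{\pi,\mu}.
\]
The pair is an $\eps$-MFNE if $\phi(\pi,\mu)\le\eps$.
\end{definition}

\section{Assumptions}

\begin{assum}\label{a:lip}
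There is $L\ge1$ such that, for all $s,a,\mu,\mu'$, both $|r(s,a,\mu)-r(s,a,\mu')|$ and $\|P(\cdot|s,a,\mu)-P(\cdot|s,a,\mu')\|_1$ are at most $L\|\mu-\mu'\|_2$.
\end{assum}

\begin{assum}\label{a:mono}
There are an integer $M\ge1$ and $\tau\ge0$ such that $F(\mu):=\mu-\mu K_\mu^M$ satisfies
\[
\ip{F(\mu)-F(\mu')}{\mu-\mu'}\ge\tau\|\mu-\mu'\|_2^2\qquad\text{for all }\mu,\mu'.
\]
\end{assum}

The condition of \citet{ocello} is the case $\tau>0$. With $\tau=0$ the equilibrium need not be unique, as the kernel $P(\cdot|s,a,\mu)=\mu$ shows.

\begin{assum}\label{a:mix}
Every $P^\pi_\mu$ has a unique stationary distribution. There are $C_{\rm Erg}<\infty$ and $\rho<1$ with $\|\xi K_\mu^t-\lambda_\mu\|_1\le C_{\rm Erg}\rho^t$ for all $\xi,\mu,t$.
\end{assum}

Transient and unreachable states are allowed. Assumptions \ref{a:lip} and \ref{a:mix} imply that there is an integer $\kappa\ge1$ such that, for all $\pi,\mu$ and all zero-sum $x$,
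\begin{equation}\label{eq:kappa}
\|xK_\mu^\kappa\|_1\le\tfrac12\|x\|_1,\qquad \|x\|_1\le\kappa\|x(I-P^\pi_\mu)\|_1
\end{equation}
(Appendix~\ref{app:framework}). The learner knows $\gamma,\eta,M,L,\kappa$, and does not need $\tau$.

Put $\Lambda=SAML\kappa(\eta+1/\eta)$. The notation $\tO$ hides powers of $\Lambda$ and of logarithms, with absolute exponents. It hides no further dependence on $\gamma$ or $\tau$.

\begin{proposition}\label{prop:reg}
Suppose that \ref{a:lip} and \ref{a:mix} hold. Let $L_Q=12\kappa^2RL$ and $L_\lambda=\kappa(L+L_Q/(2\eta))$. Then $F$ is continuous, and
\[
\spn(Q_\mu-Q_{\mu'})\le L_Q\|\mu-\mu'\|_2,\qquad \|\lambda_\mu-\lambda_{\mu'}\|_1\le L_\lambda\|\mu-\mu'\|_2 .
\]
An MFNE exists, and every MFNE satisfies $F(\mu_\star)=0$.
\end{proposition}

The next two assumptions are optional. Either one gives a faster rate.

\begin{assum}\label{a:cover}
Resets are available, and $\min_s\nu(s)\ge\nu_{\min}$ for a known $\nu_{\min}>0$.
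\end{assum}

\begin{assum}\label{a:hell}
For all $s,a,\mu,\mu'$, we have $\|\sqrt{P(\cdot|s,a,\mu)}-\sqrt{P(\cdot|s,a,\mu')}\|_2\le L\|\mu-\mu'\|_2$.
\end{assum}

Assumption \ref{a:cover} is the concentrability assumption of \citet{ocello} in another form (Appendix~\ref{app:framework}). Assumption \ref{a:hell} holds, for instance, when the population enters only through the reward.

\section{Population algorithm: \texttt{MF-Cut}}

Without coverage, $F(\mu)$ cannot be estimated at every $\mu$, because $\mu$ may charge states that the learner cannot reach. The distribution $\lambda_\mu$ is always within reach, since the best response mixes. We first solve the game with an oracle that reflects this difference. Let $B=4\kappa S^2+1$.

\begin{definition}\label{def:oracle}
A query is a pair $(\mu,\cL)$, where $\cL\subset\cP(\cS)$ has at most $S$ elements. It is \emph{covered} if $\mu\le2B\sum_{\mu'\in\cL}\lambda_{\mu'}$. A \emph{$\zeta$-oracle} returns $\hat\lambda\in\cP(\cS)$ and $\hat F$ such that $\|\hat\lambda-\lambda_\mu\|_1\le\zeta$ for every query, and $\|\hat F-F(\mu)\|_1\le\zeta$ for every covered query.
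\end{definition}

\paragraph{Capped populations.}
We restrict the population to a set $\cC=\{\mu\in\cP(\cS):\mu\le u\}$ on which all queries are covered. Let $\NC$ be the normal cone of $\cC$. The subroutine \texttt{Solve} (Appendix~\ref{app:solve}) approximately solves $0\in F(y)+\NC(y)$ by cutting planes. Such a solution need not be an equilibrium, since the caps may bind. The next result shows that it is close to being one as soon as the caps leave enough room for $\lambda_y$.

\begin{proposition}\label{prop:caps}
Suppose that \ref{a:lip} and \ref{a:mix} hold. Let $y\in\cC=\{\mu\in\cP(\cS):\mu\le u\}$ and $v\in F(y)+\NC(y)$. If $\|v\|_\infty\le\varrho$ and $\lambda_y(s)\le u(s)/B+\varrho$ for all $s$, then
\[
\|y-\lambda_y\|_1\le20\kappa S^3\varrho .
\]
\end{proposition}

If the condition on $\lambda_y(s)$ fails, the learner has found a better way to reach $s$, and can double the cap at $s$. This leads to Algorithm~\ref{alg:cut}.

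\begin{algorithm}[ht]
\caption{\texttt{MF-Cut}$(\zeta)$}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set $\ell=0\in\mathbb R^{\cS}$, and let $z$ be the uniform distribution.
\LOOP
\STATE Query $(z,\emptyset)$ to get $\hat\lambda$. Let $U=\{s:\hat\lambda(s)\ge2\ell(s)+2\zeta\}$.
\STATE If $U=\emptyset$, \textbf{return} $\hat\mu=z$.
\STATE For $s\in U$, set $\ell(s)\gets\hat\lambda(s)-\zeta$ and $\mu^s\gets z$.
\STATE Set $\cC=\{\mu\in\cP(\cS):\mu\le2B\ell\}$ and $\cL=\{\mu^s:\ell(s)>0\}$.
\STATE Set $z\gets\texttt{Solve}(\cC)$, evaluating $F$ by queries $(\cdot,\cL)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cut}
Suppose that \ref{a:lip}--\ref{a:mix} hold. Let $0<\zeta\le1/(2S)$ and $j_\star=\lceil\log_2(L_\lambda/\zeta)\rceil$. Given a $\zeta$-oracle, \texttt{MF-Cut} makes $O(S^3\log^3(SL_\lambda/\zeta))$ queries and returns $\hat\mu$ with
\[
\|\hat\mu-\lambda_{\hat\mu}\|_1\le121\,\kappa S^3j_\star\,\zeta .
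\]
\end{proposition}

\section{Stochastic approximation: \texttt{Sample-Based MF-Cut}}

\paragraph{Exploration.}
Given a finite list $\cL$ of populations, we treat the choice of a population as part of the action. This gives an MDP with action set $\cB=\cA\times\cL$ and a kernel that we denote by $p$. Under \ref{a:cover} we add the reset to $\cB$, with reward zero.

Put $t_0=8\kappa(1+\kappa R/\eta)$. An integer $H$ is \emph{admissible} for $\omega\in(0,1/2]$ if
\begin{equation}\label{eq:H}
H\ge\max(M,\kappa),\qquad 4\kappa RH\,e^{-H/t_0}\le\omega^2 .
\end{equation}
The least such $H$ is $O(M+t_0\log(\kappa Rt_0/\omega))$. Algorithm~\ref{alg:explore} uses a number $n$ of consecutive blocks, fixed in Lemma~\ref{lem:explore}.

\begin{algorithm}[ht]
\caption{\texttt{Explore}$(\cL,\omega,H,\delta)$}\label{alg:explore}
\begin{algorithmic}[1]
\STATE Set $N=3H$ and $\iota=(S+1)\log(nN+1)+\log(2S|\cB|/\delta)$. Start with no data.
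\FOR{$k=1,\dots,n$}
\STATE Let $x_k$ be the current state. For a pair in $\cS\times\cB$ visited $m\ge1$ times, let $\hat p_k$ be the empirical transition, $\hat r_k$ the observed reward, and $b_k=\min(1,\iota/m)$. For an unvisited pair, let $\hat p_k$ be uniform, $\hat r_k=0$ and $b_k=1$.
\STATE Compute a Markov policy $\psi_k$ that maximizes the expected sum of $b_k$ over $N$ steps from $x_k$ under $\hat p_k$. Let $\hat w_k$ be its value. Follow $\psi_k$ for $N$ steps.
\ENDFOR
\STATE \textbf{Return} $(\hat p,\hat r,b,x)=(\hat p_k,\hat r_k,b_k,x_k)$ for a $k$ that minimizes $\hat w_k$.
\end{algorithmic}
\end{algorithm}

\paragraph{Plug-in estimates.}
Take estimates $(\hat P,\hat r)$ of the model at $\mu\in\cL$. Starting from $\hat V_0=0$, compute $\hat Q_h=\hat r+\gamma\hat P\hat V_{h-1}$ and $\hat V_h(s)=\eta\log\sum_ae^{\hat Q_h(s,a)/\eta}$. Then set
\begin{equation}\label{eq:plugin}
\hat\pi(\cdot|s)=\sm(\hat Q_H(s,\cdot)),\qquad\hat K=\hat P^{\hat\pi},\qquad\hat\lambda=\delta_x\hat K^H,\qquad\hat F=\mu-\mu\hat K^M .
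\end{equation}

\begin{proposition}\label{prop:oracle}
Suppose that \ref{a:lip} and \ref{a:mix} hold, and let $\zeta,\delta\in(0,1/2]$. There are $\omega=\omega(\zeta)\le\zeta$ and an admissible $H=H(\zeta)$ with the following property. For any query $(\mu,\cL)$ and any current state, \texttt{Explore}$(\cL\cup\{\mu\},\omega,H,\delta)$ uses $\tO(\zeta^{-2})$ interactions, and \eqref{eq:plugin} is a valid answer of a $\zeta$-oracle with probability at least $1-\delta$.
\end{proposition}

\begin{corollary}\label{cor:pop}
Suppose that \ref{a:lip}--\ref{a:mix} hold. With $\tO(\zeta^{-2})$ steps and no resets, one can find $\hat\mu$ such that, with probability at least $1-\delta$, $\|\hat\mu-\lambda_{\hat\mu}\|_1\le\zeta$ and $\tau\|\hat\mu-\mu_\star\|_2\le2\zeta$ for every MFNE.
\end{corollary}

\paragraph{From the population to an $\eps$-MFNE.}
Exploitability is evaluated under the kernel at $\lambda_{\hat\pi,\hat\mu}$, which the learner knows only to within about $\zeta$. That kernel may lead to states that are never seen under $\hat\mu$. We therefore explore once more, on a grid of populations. It is enough to place the grid on the boundary of the simplex, which has dimension $S-2$. A grid of mesh $\eps$ then has about $(\zeta/\eps)^{S-2}$ points, and each costs about $1/\eps$ steps. Balancing this cost against $\zeta^{-2}$ suggests $\zeta=\eps^{1-1/S}$.

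\begin{algorithm}[ht]
\caption{\texttt{Sample-Based MF-Cut}$(\eps_0)$, for $\eps_0\le1/(4S^2)$}\label{alg:full}
\begin{algorithmic}[1]
\STATE Under \ref{a:cover} or \ref{a:hell}, set $\zeta=\sqrt{\eps_0}$. Otherwise set $k=\lfloor\eps_0^{-1/S}\rfloor$ and $\zeta=k\eps_0$.
\STATE Compute $\hat\mu=\texttt{MF-Cut}(\zeta)$ with the oracle of Proposition~\ref{prop:oracle}. Keep the data, $\hat\lambda$ and $\hat\pi$ of the last query, which is $(\hat\mu,\emptyset)$.
\STATE Under \ref{a:cover} or \ref{a:hell}, \textbf{return} $(\hat\pi,\hat\mu)$.
\STATE Build the grid $\cG$ of Lemma~\ref{lem:grid} from $\hat\lambda$. Run \texttt{Explore} on $\cG\cup\{\hat\mu\}$ with accuracy $\sqrt{\eps_0}$ and horizon $H(\zeta)$.
\STATE For each $(s,a)$, take the estimates at $(s,a,\hat\mu)$ from whichever of these last two runs has the smaller bonus $b$. Recompute $\hat\pi$ by \eqref{eq:plugin} and \textbf{return} $(\hat\pi,\hat\mu)$.
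\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that \ref{a:lip}--\ref{a:mix} hold, with any $\tau\ge0$ and $\gamma\in[0,1]$. Let $\eps,\delta\in(0,1/2]$. For a suitable $\eps_0$, Algorithm~\ref{alg:full} returns $(\hat\pi,\hat\mu)$ such that, with probability at least $1-\delta$,
\[
\phi(\hat\pi,\hat\mu)\le\eps,\qquad\|\hat\mu-\lambda_{\hat\pi,\hat\mu}\|_1^2\le\eps,\qquad\tau^2\|\hat\mu-\mu_\star\|_2^2\le\eps\ \text{ for every MFNE.}
\]
The number of interactions is at most
\begin{enumerate}
\item[(i)] $\tO(\eps^{-2+2/S})$ in general, with no resets;
\item[(ii)] $\tO\bigl((\nu_{\min}\eps)^{-1}\bigr)$ under \ref{a:cover};
\item[(iii)] $\tO(\eps^{-1})$ under \ref{a:hell}, with no resets.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sample}.

\section{Lower bounds}

The next two results apply to every adaptive, randomized learner that makes at most $n$ interactions. In both, $S\ge2$ and $\gamma\in[1/2,1]$ are arbitrary, $A=2$ and $\eta=1$. The proofs are in Appendix~\ref{app:lower}.

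\begin{theorem}\label{thm:lb1}
Let $0<\eps\le1/200$. There is a family of games satisfying \ref{a:lip}--\ref{a:mix}, with $L=M=\kappa=1$ and $\tau=1/2$, such that the following holds. If
\[
n\le\frac{(200\,\eps)^{-2+2/S}}{64S^2},
\]
then on some game of the family the learner returns an $\eps$-MFNE with probability at most $0.51$. This remains true if the learner may reset to the initial state.
\end{theorem}

\begin{theorem}\label{thm:lb2}
Let $0<\eps\le1/1296$ and $0<\delta<1/4$. There are two games satisfying \ref{a:lip}--\ref{a:hell}, with $L=M=\tau=1$, $\kappa=2$ and uniform $\nu$, such that a learner that returns an $\eps$-MFNE with probability at least $1-\delta$ on both must have
\[
n\ge\frac{\log(1/(4\delta))}{1800\,\eps}.
\]
\end{theorem}

\section{Conclusion}

Under the assumptions of \citet{ocello}, the optimal exponent of $1/\eps$ is $1$. Strict monotonicity and discounting can both be dropped at no cost in this exponent. Dropping coverage raises it to exactly $2-2/S$, and a single trajectory then suffices. The optimal dependence on $S$, $A$, $\kappa$ and $\eta$ remains open, as does the rate when the learner cannot choose the population.

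\begin{thebibliography}{99}\small
\bibitem[Akba\c{s} et~al.(2026)]{akbas26} G.~Akba\c{s}, N.~Saldi, B.~Anahtarci, and C.~D. Kariksiz. Entropy-regularized mean-field games with average-reward criterion: Span-seminorm contractions and model-free learning. arXiv:2610.15871, 2026.
\bibitem[Allen-Zhu(2018)]{allenzhu18} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem[Ayd{\i}n et~al.(2026)]{aydin26} U.~Ayd{\i}n, T.~Ba\c{s}ar, and N.~Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
\bibitem[Chen and Luo(2024)]{chenluo24} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 25(387), 2024.
\bibitem[Cover and Thomas(2006)]{cover06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
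\bibitem[Geist et~al.(2019)]{geist19} M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem[Gr\"otschel et~al.(1988)]{gls88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Guo et~al.(2019)]{guo19} X.~Guo, A.~Hu, R.~Xu, and J.~Zhang. Learning mean-field games. \emph{NeurIPS}, 2019.
\bibitem[Hartman and Stampacchia(1966)]{hs66} P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Math.}, 115, 1966.
\bibitem[Hu and Zhang(2024)]{hu24} A.~Hu and J.~Zhang. MF-OML: Online mean-field reinforcement learning with occupation measures for large population games. arXiv:2405.00282, 2024.
\bibitem[Huang et~al.(2024a)]{hyh24} J.~Huang, B.~Yardim, and N.~He. On the statistical efficiency of mean-field reinforcement learning with general function approximation. \emph{AISTATS}, 2024.
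\bibitem[Huang et~al.(2024b)]{hhk24} J.~Huang, N.~He, and A.~Krause. Model-based RL for mean-field games is not statistically harder than single-agent RL. \emph{ICML}, 2024.
\bibitem[Huang et~al.(2006)]{huang06} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.
\bibitem[Kearns and Singh(2002)]{kearns02} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.
\bibitem[Lasry and Lions(2007)]{lasry07} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese J. Math.}, 2, 2007.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[L\"uthi(1985)]{luthi85} H.-J. L\"uthi. On the solution of variational inequalities by the ellipsoid method. \emph{Math. Oper. Res.}, 10, 1985.
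\bibitem[Mei et~al.(2020)]{mei20} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[M\'enard et~al.(2021)]{menard21} P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. \emph{ICML}, 2021.
\bibitem[Nemirovski et~al.(2010)]{nor10} A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem[Ocello et~al.(2025)]{ocello} A.~Ocello, D.~Tiapkin, L.~Mancini, M.~Lauri\`ere, and E.~Moulines. Finite-sample convergence bounds for trust region policy optimization in mean-field games. \emph{ICML}, 2025. arXiv:2505.22781.
\bibitem[Rockafellar(1976)]{rock76} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14, 1976.
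\bibitem[Shtarkov(1987)]{shtarkov87} Y.~M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 23, 1987.
\bibitem[Tiapkin et~al.(2023)]{tiapkin23} D.~Tiapkin, D.~Belomestny, D.~Calandriello, E.~Moulines, R.~Munos, A.~Naumov, P.~Perrault, Y.~Tang, M.~Valko, and P.~M\'enard. Fast rates for maximum entropy exploration. \emph{ICML}, 2023.
\bibitem[Yardim et~al.(2023)]{yardim23} B.~Yardim, S.~Cayci, M.~Geist, and N.~He. Policy mirror ascent for efficient and independent learning in mean field games. \emph{ICML}, 2023.
\bibitem[Zaman et~al.(2023)]{zaman23} M.~A.~U. Zaman, A.~Koppel, S.~Bhatt, and T.~Ba\c{s}ar. Oracle-free reinforcement learning in mean-field games along a single sample path. \emph{AISTATS}, 2023.
\bibitem[Zeng et~al.(2025)]{zeng25} S.~Zeng, S.~Bhatt, A.~Koppel, and S.~Ganesh. Learning in herding mean field games: Single-loop algorithm with finite-time convergence analysis. \emph{AISTATS}, 2025.
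\bibitem[Zhang et~al.(2025)]{zhang25} C.~Zhang, X.~Chen, and X.~Di. Stochastic semi-gradient descent for learning mean field games with population-aware function approximation. \emph{ICLR}, 2025.
\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:related} credits earlier techniques, and Appendix~\ref{app:framework} discusses the assumptions. Appendices~\ref{app:pop} and~\ref{app:sample} prove the upper bounds. They rely on Appendix~\ref{app:tech}, which can be read independently. Appendix~\ref{app:lower} proves the lower bounds.

\section{Related works}\label{app:related}

\paragraph{Monotone problems.}
Assumption \ref{a:mono} concerns the population update. It differs from Lasry--Lions monotonicity of the reward, for which monotone inclusion methods are developed by \citet{hu24} and \citet{aydin26}. The ellipsoid method for variational inequalities goes back to \citet{luthi85}. The weights in Lemma~\ref{lem:prox} form an accuracy certificate in the sense of \citet{nor10}. Lemma~\ref{lem:solve} is an inexact proximal point method \citep{rock76}, and its geometrically increasing regularization follows \citet{allenzhu18} and \citet{chenluo24}.

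\paragraph{Exploration and regularization.}
\texttt{Explore} adapts the reward-free exploration of \citet{menard21}, with bonuses of order $1/m$, to a single trajectory. Rates of order $1/\eps$ for regularized single-agent problems are proved by \citet{tiapkin23}. Alternating between solving a restricted problem and enlarging it is in the spirit of \citet{kearns02}. Identity~\eqref{eq:gap} is standard for discounted regularized MDPs \citep{geist19,mei20}. The sum of maximized likelihoods in Appendix~\ref{app:lower} is that of \citet{shtarkov87}.

To our knowledge, Proposition~\ref{prop:caps}, the boundary grid, and the construction behind Theorem~\ref{thm:lb1} are new.

\section{Framework}\label{app:framework}

\paragraph{Existence of $\kappa$.}
A zero-sum $x$ equals $\frac12\|x\|_1(\xi-\xi')$ for two distributions $\xi,\xi'$. So \ref{a:mix} gives $\|xK_\mu^t\|_1\le C_{\rm Erg}\rho^t\|x\|_1$, and the first inequality in \eqref{eq:kappa} holds for all large $\kappa$.

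Suppose that $x\ne0$ is zero-sum and $xP^\pi_\mu=x$. Then $x_\pm P^\pi_\mu\ge x_\pm$, with equal total mass on both sides. Hence $x_+$ and $x_-$ are both invariant, which contradicts uniqueness of the stationary distribution. The continuous function $(x,\pi,\mu)\mapsto\|x(I-P^\pi_\mu)\|_1$ is therefore positive on the compact set where $x$ is zero-sum and $\|x\|_1=1$. This gives the second inequality, which involves neither $\gamma$ nor the best response.

\paragraph{Comparison with \citet{ocello}.}
Their entrywise Lipschitz condition implies \ref{a:lip}, at the cost of a factor $S$ in the constant. Their monotonicity constant is $1-\tau$. We read their mixing condition with $\rho<1$, as their constants require. We give the entropy the sign used in their Bellman equation and policy update. The second inequality in \eqref{eq:kappa} quantifies their unichain assumption. Its constant is finite under their hypotheses, but it is not one of the constants that they display.

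For $\gamma<1$, their concentrability coefficient is $C_\nu=\sup_{\mu,s}d^{\pi_\mu}_{\mu,\mu}(s)/\nu(s)$. Taking $\mu=\delta_s$ for the lower bound gives
\[
(1-\gamma)/\min_s\nu(s)\le C_\nu\le1/\min_s\nu(s).
\]
So $C_\nu$ is finite exactly when $\nu$ charges every state.

\section{Population algorithm}\label{app:pop}

\subsection{The subroutine \texttt{Solve}}\label{app:solve}

In this subsection $\zeta\le1/2$, and $\cC\subset\cP(\cS)$ is a polytope that contains a ball of radius $\zeta/S$ of its affine hull. We can evaluate $F$ on $\cC$ with Euclidean error at most $\zeta$. If $\cC$ is a single point, the subroutines return that point.

For $z\in\cC$ and $\alpha>0$, let $\mathcal R_\alpha(z)$ be the point $y\in\cC$ with $\alpha(z-y)\in F(y)+\NC(y)$. It exists because a variational inequality with a continuous operator on a compact convex set has a solution \citep{hs66}. It is unique by strong monotonicity.

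\begin{lemma}\label{lem:prox}
For $z\in\cC$ and $\alpha\in[\zeta,2L_\lambda]$, one can find $\bar x\in\cC$ with $\|\bar x-\mathcal R_\alpha(z)\|_2\le2\zeta/\alpha$, using $O(S^2\log(SL_\lambda/\zeta))$ evaluations.
\end{lemma}

\begin{proof}
Let $\bar g=3+2\alpha$ and $\theta=\zeta^2/(2\alpha\bar g)<1$. Run the central-cut ellipsoid method in the affine hull of $\cC$, starting from a ball of radius one that contains $\cC$. If the center $x_i$ is outside $\cC$, cut with a violated constraint. Otherwise call $i$ \emph{productive}, put $g_i=\hat F(x_i)+\alpha(x_i-z)$, and keep the half-space $\{x:\ip{g_i}{x_i-x}\ge0\}$. Note that $\|g_i\|_2\le\bar g$. Stop early if $g_i$ is orthogonal to the affine hull.

Let $m<S$ be the dimension. Each cut multiplies the volume by at most $e^{-1/(2S)}$ \citep{gls88}; for $m=1$ the method is bisection. After $\lceil2S^2\log(S/(\theta\zeta))\rceil+1$ cuts, the volume is less than $\theta^m\operatorname{vol}(\cC)$.

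We claim that some step is productive and that
\[
\max_{x\in\cC}\ \min_{i\text{ productive}}\ip{g_i}{x_i-x}\le2\theta\bar g=\zeta^2/\alpha .
\]
This is clear after an early stop. Otherwise, if the claim fails, some $x\in\cC$ has $\ip{g_i}{x_i-x}>2\theta\bar g$ for every productive $i$. The diameter of $\cC$ is at most $\sqrt2$, so the set $(1-\theta)x+\theta\cC$ survives every cut. This contradicts the volume bound.

By the minimax theorem, there is a probability vector $w$ on the productive steps with $\max_{x\in\cC}\sum_iw_i\ip{g_i}{x_i-x}\le\zeta^2/\alpha$. It can be found by linear programming. Return $\bar x=\sum_iw_ix_i$.

Let $y=\mathcal R_\alpha(z)$, so that $\ip{F(y)+\alpha(y-z)}{x_i-y}\ge0$. Monotonicity of $F$ gives
\[
\alpha\|x_i-y\|_2^2\le\ip{F(x_i)+\alpha(x_i-z)}{x_i-y}\le\ip{g_i}{x_i-y}+\zeta\|x_i-y\|_2 .
\]
With $D^2=\sum_iw_i\|x_i-y\|_2^2$, averaging gives $\alpha D^2\le\zeta^2/\alpha+\zeta D$. Hence $\|\bar x-y\|_2\le D\le2\zeta/\alpha$.
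\end{proof}

\texttt{Solve}$(\cC)$ starts from any $z_0\in\cC$. For $j=0,\dots,j_\star$, it applies Lemma~\ref{lem:prox} to $z_j$ with $\alpha_j=2^j\zeta$, and calls the result $z_{j+1}$. It returns $z_{j_\star+1}$.

\begin{lemma}\label{lem:solve}
Let $z$ be the output of \texttt{Solve}$(\cC)$. There are $y\in\cC$ and $v\in F(y)+\NC(y)$ with $\|z-y\|_2\le2\zeta/L_\lambda$ and $\|v\|_2\le6j_\star\zeta$.
\end{lemma}

\begin{proof}
Put $Y_\alpha(x)=\alpha(x-\mathcal R_\alpha(x))$. Monotonicity of $F+\NC$ gives
\[
\|Y_\alpha(x)-Y_\alpha(x')\|_2^2\le\alpha\ip{Y_\alpha(x)-Y_\alpha(x')}{x-x'},
\]
so $Y_\alpha$ is $\alpha$-Lipschitz. For $v\in F(y)+\NC(y)$ it also gives $\ip{v-Y_\alpha(y)}{Y_\alpha(y)}\ge0$, so $\|Y_\alpha(y)\|_2\le\|v\|_2$.

Let $y_j=\mathcal R_{\alpha_j}(z_j)$ and $v_j=Y_{\alpha_j}(z_j)\in F(y_j)+\NC(y_j)$. Then $\|v_0\|_2\le2\zeta$ and
\[
\|v_{j+1}\|_2\le\|Y_{\alpha_{j+1}}(y_j)\|_2+\alpha_{j+1}\|z_{j+1}-y_j\|_2\le\|v_j\|_2+4\zeta .
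\]
Take $(y,v)=(y_{j_\star},v_{j_\star})$, and use $j_\star\ge1$ and $L_\lambda\le\alpha_{j_\star}\le2L_\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:caps}}

Write $\lambda=\lambda_y$, $\Gamma=K_y^M$, $f=F(y)=y-y\Gamma$ and $D=\|y-\lambda\|_1$. Since $D\le2$, we may assume that $\varrho\le1/(2S)$. We have $y-\lambda=f\sum_{i<\kappa}\Gamma^i+(y-\lambda)\Gamma^\kappa$, so \eqref{eq:kappa} gives $D\le2\kappa\|f\|_1$.

\textbf{Step 1: the multiplier.}
Let $Z=\{s:y(s)=u(s)\}$. Since $v-f\in\NC(y)$, there is $c\in\mathbb R$ such that
\[
f(s)\ge c-\varrho\ \text{ if }s\notin Z,\qquad f(s)\le c+\varrho\ \text{ if }y(s)>0 .
\]
If $y(s)=0$, then $f(s)=-(y\Gamma)(s)\le0$. As $f$ is zero-sum, $\|f\|_1\le2S(c+\varrho)_+$. Therefore
\begin{equation}\label{eq:Dc}
D\le4\kappa S(c+\varrho)_+ .
\end{equation}

\textbf{Step 2: a hitting probability.}
Choose $s_*$ with $\lambda(s_*)\ge1/S$. Then $u(s_*)\ge B/(2S)>1$, so $s_*\notin Z$. Let $h(s)$ be the probability that the chain $\Gamma$ started at $s$ reaches $s_*$ without first visiting $Z$, time zero included. Thus $h(s_*)=1$, $h=0$ on $Z$, and $h=\Gamma h$ elsewhere.

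The function $w=h-\Gamma h$ is nonnegative at $s_*$, takes values in $[-1,0]$ on $Z$, and vanishes elsewhere. Since $\ip\lambda w=0$, we get $w(s_*)\le S\lambda(Z)$. If $c>\varrho$, then $f>0$ outside $Z$, and
\[
c-\varrho\le\ip fh=\ip yw\le w(s_*).
\]
In all cases, $c\le\varrho+S\lambda(Z)$.

\textbf{Step 3: the capped states have little stationary mass.}
By hypothesis,
\[
B\lambda(Z)\le y(Z)+BS\varrho\le\lambda(Z)+D/2+BS\varrho .
\]
Since $B-1=4\kappa S^2$, this gives $\lambda(Z)\le D/(8\kappa S^2)+2S\varrho$. Substituting in \eqref{eq:Dc},
\[
D\le8\kappa S\varrho+4\kappa S^2\lambda(Z)\le8\kappa S\varrho+D/2+8\kappa S^3\varrho .
\]
As $S\ge2$, we conclude that $D\le20\kappa S^3\varrho$.\qed

\subsection{Proof of Proposition~\ref{prop:cut}}

An update replaces $\ell(s)$ by a number in $[2\ell(s)+\zeta,1]$. So each state is updated at most $\log_2(2/\zeta)$ times, and \texttt{Solve} is called at most $S\log_2(2/\zeta)$ times.

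In the first round, some $s_0$ has $\hat\lambda(s_0)\ge1/S\ge2\zeta$. The algorithm therefore does not stop in that round, and $2B\ell(s_0)\ge1$ from then on. Every positive coordinate of $\ell$ is at least $\zeta$. Hence
\[
(1-\zeta)\delta_{s_0}+\zeta\,\cP(\operatorname{supp}\ell)\ \subset\ \cC\ \subset\ \cP(\operatorname{supp}\ell),
\]
and $\cC$ contains a ball of radius $\zeta/S$ of its affine hull. Moreover $\ell(s)\le\lambda_{\mu^s}(s)$ whenever $\ell(s)>0$, so every query made by \texttt{Solve} is covered. Lemmas~\ref{lem:prox} and~\ref{lem:solve} therefore apply, and the bound on the number of queries follows.

At termination, let $(y,v)$ be given by Lemma~\ref{lem:solve} for $z=\hat\mu$, and let $u=2B\ell$. Proposition~\ref{prop:reg} gives $\|\lambda_y-\lambda_{\hat\mu}\|_1\le2\zeta$. By the stopping rule,
\[
\lambda_y(s)\le\hat\lambda(s)+3\zeta\le u(s)/B+5\zeta\qquad\text{for all }s.
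\]
Proposition~\ref{prop:caps} applies with $\varrho=6j_\star\zeta$. Hence
\[
\|\hat\mu-\lambda_{\hat\mu}\|_1\le2\sqrt S\,\zeta+120\kappa S^3j_\star\zeta+2\zeta\le121\kappa S^3j_\star\zeta .
\]
This proves the proposition.\qed

\section{Sample-based algorithm}\label{app:sample}

\subsection{High probability estimates}

For a bonus $b:\cS\times\cB\to[0,1]$, define under the \emph{true} kernel
\[
W_0=0,\qquad W_{h+1}(s)=\max_{\beta\in\cB}\bigl[b(s,\beta)+(pW_h)(s,\beta)\bigr].
\]
Thus $W_h(s)$ is the largest expected sum of bonuses over $h$ steps from $s$. For all $\mu\in\cL$ and all $\pi$,
\begin{equation}\label{eq:Wmono}
0\le W_h\le h,\qquad W_h\le W_{h+1},\qquad P^\pi_\mu W_h\le W_{h+1}.
\end{equation}

\begin{lemma}\label{lem:explore}
In Algorithm~\ref{alg:explore}, let $n$ be the least positive integer with
\[
392N^4\Bigl[S|\cB|\bigl(N+\iota(1+\log(nN))\bigr)+N\log(2/\delta)\Bigr]\le n\omega^2 .
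\]
The algorithm then uses $\tO(H^6|\cL|/\omega^2)$ interactions. From any starting state, with probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:model}
\|\hat p(\cdot|s,\beta)-p(\cdot|s,\beta)\|_1\le2\sqrt{b(s,\beta)},\qquad|\hat r(s,\beta)-r(s,\beta)|\le\sqrt{b(s,\beta)}
\end{equation}
for all $(s,\beta)$, and $W_{3H}(x)\le\omega^2$. We call such a run \emph{successful}.
\end{lemma}

\begin{proof}
\textbf{Step 1: concentration.}
The empirical law $\hat q_m$ of $m$ independent draws from $q\in\cP(\cS)$ satisfies $\Prob(\KL(\hat q_m\|q)>t)\le(m+1)^Se^{-mt}$ \citep[Theorem~11.2.1]{cover06}. Realize the successive transitions from each pair as an i.i.d.\ sequence, and take a union bound over pairs and $m\le nN$. With probability at least $1-\delta/2$, all these divergences are at most $\iota/m$.

We work on this event. Pinsker's inequality gives the first bound in \eqref{eq:model} when $b<1$, and the bound is trivial when $b=1$. The second bound holds because rewards are observed exactly. Likewise, $\|\sqrt q-\sqrt{q'}\|_2^2\le\min(2,\KL(q\|q'))$ gives $\|\sqrt{\hat p_k}-\sqrt p\|_2^2\le2b_k$ at every pair and for every $k$.

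\textbf{Step 2: comparison of the two kernels.}
Fix $k$ and a Markov policy. Let $w_h$ and $\tilde w_h$ be its expected sums of $b_k$ over the last $h\le N$ steps, under $p$ and $\hat p_k$ respectively. By Lemma~\ref{lem:hell},
\[
pf\le(1+1/N)\hat p_kf+4N^2b_k\qquad\text{for }0\le f\le N.
\]
Induction on $h$ gives $w_h\le5N^2(1+1/N)^h\tilde w_h\le14N^2\tilde w_h$. By symmetry, $\tilde w_h\le14N^2w_h$.

Let $X_k\in[0,N]$ be the sum of $b_k$ collected in block $k$, and let $\cF_k$ be the history before that block. The two comparisons give
\[
W_N(x)\le14N^2\min_k\hat w_k\le\frac{196N^4}n\sum_{k=1}^n\E[X_k|\cF_k].
\]

\textbf{Step 3: counting visits.}
At the $j$th visit to a pair, its count at the start of the block is at least $j-N$. Hence $\sum_kX_k\le S|\cB|(N+\iota(1+\log(nN)))$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, the variable $\exp\{\frac1N\sum_k(\frac12\E[X_k|\cF_k]-X_k)\}$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$,
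\[
\sum_k\E[X_k|\cF_k]\le2\sum_kX_k+2N\log(2/\delta).
\]
The choice of $n$ now gives $W_N(x)\le\omega^2$.
\end{proof}

\subsection{Accuracy of the plug-in estimates}

Put $C_0=2H^{3/2}R$, $C_1=2+C_0/(2\eta)$ and $C_2=3HC_1\sqrt{BS}$. The next lemma is deterministic, so it applies to policies and estimates that depend on the data.

\begin{lemma}\label{lem:plugin}
Consider a successful run of \texttt{Explore} on $\cL$, with $H$ admissible for $\omega$. Let $\mu\in\cL$. Let $(\hat P,\hat r)$, with $\hat r\in[0,1]$, be any estimates at $\mu$ that satisfy \eqref{eq:model}, and define $\hat\pi,\hat\lambda,\hat F$ by \eqref{eq:plugin}.
\begin{enumerate}
\item[(a)] For every $\mu'\in\cL$ and every $\pi$, we have $\ip{\lambda_{\pi,\mu'}}{W_{2H}}\le2\omega^2$.
\item[(b)] We have $\|\hat\lambda-\lambda_\mu\|_1\le C_2\omega$ and $\|\lambda_{\hat\pi,\mu}-\lambda_\mu\|_1\le C_2\omega$. If $(\mu,\cL_0)$ is a covered query with $\cL_0\subset\cL$, then also $\|\hat F-F(\mu)\|_1\le C_2\omega$.
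\item[(c)] With $\lambda=\lambda_{\hat\pi,\mu}$ and $d=d^{\hat\pi}_{\lambda,\lambda}$,
\[
\phi(\hat\pi,\mu)\le\frac{C_0^2}{2\eta}\bigl(\ip d{W_H}+\omega^2\bigr)+\frac{L_Q^2}{4\eta}\|\lambda-\mu\|_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: part (a).}
Take $\bar P$ from Lemma~\ref{lem:chain}(b) for the matrix $P^\pi_{\mu'}$. It preserves $\lambda_{\pi,\mu'}$. By \eqref{eq:Wmono} and \eqref{eq:H},
\[
\ip{\lambda_{\pi,\mu'}}{W_{2H}}\le\ip{\delta_x\bar P}{W_{2H}}+4He^{-H/t_0}\le W_{3H}(x)+\omega^2\le2\omega^2 .
\]

\textbf{Step 2: the $Q$-function.}
Let $Q_h,V_h$ be the iterates of the same recursion in the true model at $\mu$. Put $E_0=0$ and $E_h(s)=\max_a|\hat Q_h-Q_h|(s,a)$. We have $|\hat V_h-V_h|\le E_h$ and $0\le\hat V_h\le hR$. So \eqref{eq:model} gives, for $1\le h\le H$,
\[
E_h(s)\le\max_a\Bigl[HR\sqrt{b(s,(a,\mu))}+(P_\mu E_{h-1})(s,a)\Bigr].
\]
Unrolling this and applying the Cauchy--Schwarz inequality gives $E_H\le HR\sqrt{HW_H}$. Lemma~\ref{lem:vi} and \eqref{eq:H} give $\spn(Q_H-Q_\mu)\le\omega$. Hence
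\begin{equation}\label{eq:DQ}
\Delta(s):=\spn\bigl(\hat Q_H(s,\cdot)-Q_\mu(s,\cdot)\bigr)\le C_0\bigl(\sqrt{W_H(s)}+\omega\bigr).
\end{equation}

\textbf{Step 3: part (b).}
By \eqref{eq:softmax}, \eqref{eq:model} and \eqref{eq:DQ}, row $s$ of $\hat K-K_\mu$ has $\ell_1$ norm at most $C_1(\sqrt{W_H(s)}+\omega)$. The same bound holds for row $s$ of $P^{\hat\pi}_\mu-K_\mu$. Write $\hat K^m-K_\mu^m=\sum_{i<m}K_\mu^i(\hat K-K_\mu)\hat K^{m-1-i}$. For $m\le H$ and any distribution $\xi$, Jensen's inequality and \eqref{eq:Wmono} give
\[
\|\xi\hat K^m-\xi K_\mu^m\|_1\le HC_1\Bigl(\sqrt{\ip\xi{W_{2H}}}+\omega\Bigr).
\]
Take first $\xi=\delta_x$ and $m=H$. Since $\|\delta_xK_\mu^H-\lambda_\mu\|_1\le4e^{-H/t_0}\le\omega$, this bounds the error of $\hat\lambda$. Take next $\xi=\mu$ and $m=M$. For a covered query, part (a) gives $\ip\mu{W_{2H}}\le4BS\omega^2$, which bounds the error of $\hat F$.

Finally, $(\lambda-\lambda_\mu)(I-K_\mu)=\lambda(P^{\hat\pi}_\mu-K_\mu)$. By \eqref{eq:kappa} and part (a), $\|\lambda-\lambda_\mu\|_1\le\kappa C_1(\sqrt2+1)\omega\le C_2\omega$.

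\textbf{Step 4: part (c).}
By \eqref{eq:gap}, \eqref{eq:softmax} and Proposition~\ref{prop:reg},
\[
\phi(\hat\pi,\mu)\le\frac1{8\eta}\sum_sd(s)\bigl(\Delta(s)+L_Q\|\lambda-\mu\|_2\bigr)^2 .
\]
Insert \eqref{eq:DQ} and use $(a+b)^2\le2a^2+2b^2$ twice.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
For each $\omega$, take the least admissible $H$. Then $H$ and $C_2$ are at most a fixed power of $\Lambda\log(1/\omega)$. Let $\omega(\zeta)$ be the largest number $2^{-j}$, $j\ge1$, with $C_2\omega\le\zeta$. Then $1/\omega=\tO(1/\zeta)$. Apply Lemmas~\ref{lem:explore} and~\ref{lem:plugin}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pop}]
Run \texttt{MF-Cut} with an accuracy $\zeta'$ for which the bound of Proposition~\ref{prop:cut} is at most $\zeta$. We can take $1/\zeta'=\tO(1/\zeta)$. Each query uses fresh data, so Proposition~\ref{prop:oracle} holds conditionally on the past. The bound on the number of queries does not depend on the answers being accurate. Divide $\delta$ by this number and take a union bound. Finally, \ref{a:mono} and $F(\mu_\star)=0$ give
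\begin{equation}\label{eq:dist}
\tau\|\hat\mu-\mu_\star\|_2\le\|F(\hat\mu)\|_1=\|(\hat\mu-\lambda_{\hat\mu})(I-K_{\hat\mu}^M)\|_1\le2\|\hat\mu-\lambda_{\hat\mu}\|_1,
\end{equation}
which is the second claim.
\end{proof}

\subsection{$\eps$-MFNE}

\begin{lemma}\label{lem:grid}
Let $\hat\lambda\in\cP(\cS)$ and $\zeta=k\eps_0$ for an integer $k\ge1$. One can construct $\cG\subset\cP(\cS)$ with $|\cG|\le Sk^{S-2}$ and the following property. For every $\lambda\in\cP(\cS)$ with $\|\lambda-\hat\lambda\|_\infty\le2\zeta$, some $\mu'\in\cG$ satisfies
\[
\|\mu'-\lambda\|_2\le2\min_s\lambda(s)+4S\eps_0 .
\]
\end{lemma}

\begin{proof}
For each state $s$, fix another state $s'$. For each $j\notin\{s,s'\}$, split $[\hat\lambda(j)-2\zeta,\hat\lambda(j)+2\zeta]$ into $k$ intervals of length $4\eps_0$. Form all vectors whose coordinate $s$ is zero, whose coordinates $j$ are midpoints of these intervals, and whose coordinate $s'$ makes the sum equal to one. Let $\cG$ consist of their Euclidean projections onto $\cP(\cS)$.

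Take $s$ minimizing $\lambda(s)$, and choose the midpoints nearest to the $\lambda(j)$. The resulting vector is within $2(\lambda(s)+2S\eps_0)$ of $\lambda$ in $\ell_1$, and hence in $\ell_2$. Projection does not increase the $\ell_2$ distance to $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide $\delta$ by the maximal number of calls to \texttt{Explore}, and work on the event that all calls are successful. Write $a\lesssim b$ if $a\le(\Lambda\log(1/\eps_0))^cb$ for an absolute constant $c$. In every case $\eps_0\le\zeta\le\sqrt{\eps_0}\le1/(2S)$, so $H,C_0,j_\star\lesssim1$.

Let $\omega,W,x$ belong to the last query of \texttt{MF-Cut}, and put $\lambda=\lambda_{\hat\pi,\hat\mu}$ and $d=d^{\hat\pi}_{\lambda,\lambda}$. The estimates that define $\hat\pi$ satisfy \eqref{eq:model} for this run. In case (i) this is because they were chosen to have the smaller bonus. Lemma~\ref{lem:plugin}(b) and Proposition~\ref{prop:cut} give
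\begin{equation}\label{eq:close}
\|\lambda-\hat\lambda\|_1\le2\zeta,\qquad\|\lambda-\hat\mu\|_1^2\lesssim\zeta^2\le\eps_0 .
\end{equation}
By \eqref{eq:dist}, we also have $\tau^2\|\hat\mu-\mu_\star\|_2^2\lesssim\eps_0$. It remains to bound the occupation term in Lemma~\ref{lem:plugin}(c).

\textbf{Case (i).}
Let $W'$ belong to the run on $\cG\cup\{\hat\mu\}$. Its accuracy is $\sqrt{\eps_0}\ge\omega$, so $H$ is admissible for it. The merged estimates satisfy \eqref{eq:model} for this run too, so Lemma~\ref{lem:plugin} applies to it. Put $\lambda_{\min}=\min_s\lambda(s)$. Part (a) and \eqref{eq:Wmono} give
\[
\ip\lambda{W'_{2H}}\le2\eps_0,\qquad\lambda_{\min}\|W'_H\|_\infty\le2\eps_0,\qquad\|W'_H\|_\infty\le H .
\]
By \eqref{eq:close}, Lemma~\ref{lem:grid} applies to $\lambda$. Take the corresponding $\mu'\in\cG$, and let $d'=d^{\hat\pi}_{\lambda,\mu'}$. Since $\mu'$ was explored, Lemma~\ref{lem:chain}(c) and \eqref{eq:Wmono} give
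\[
\ip{d'}{W'_H}\le2\ip\lambda{W'_{2H}}+2He^{-H/t_0}\le5\eps_0 .
\]
By Lemma~\ref{lem:chain}(d),
\[
\ip{d-d'}{W'_H}\le\kappa L\,(2\lambda_{\min}+4S\eps_0)\,\|W'_H\|_\infty\le4\kappa L(1+SH)\,\eps_0 .
\]
So $\ip d{W'_H}\lesssim\eps_0$. Lemma~\ref{lem:plugin}(c) for this run gives $\phi(\hat\pi,\hat\mu)\lesssim\eps_0$.

Since $\zeta\ge\frac12\eps_0^{1-1/S}$, \texttt{MF-Cut} uses $\tO(\eps_0^{-2+2/S})$ steps. Since $|\cG|\le S\eps_0^{-1+2/S}$, the last run uses $\tO(|\cG|/\eps_0)\le\tO(\eps_0^{-2+2/S})$ steps.

\textbf{Case (ii).}
The reset is one of the actions. Hence
\[
\nu_{\min}\|W_H\|_\infty\le\ip\nu{W_H}\le W_{H+1}(x)\le\omega^2\le\eps_0 .
\]
So $\phi(\hat\pi,\hat\mu)\lesssim\eps_0/\nu_{\min}$, and the cost is $\tO(1/\eps_0)$.

\textbf{Case (iii).}
Apply Lemma~\ref{lem:hell} with $N=H$ to each action, and average under $\hat\pi$. By \ref{a:hell}, for $0\le f\le H$,
\[
P^{\hat\pi}_\lambda f\le(1+1/H)P^{\hat\pi}_{\hat\mu}f+2H^2L^2\|\lambda-\hat\mu\|_2^2 .
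\]
Let $m_t=\ip\lambda{(P^{\hat\pi}_\lambda)^tW_H}$. Since $\lambda P^{\hat\pi}_{\hat\mu}=\lambda$, we get
\[
m_{t+1}\le(1+1/H)m_t+2H^2L^2\|\lambda-\hat\mu\|_2^2 .
\]
Also $m_0\le2\omega^2$. By \eqref{eq:close}, $m_t\lesssim\eps_0$ for $t\le H$, and Lemma~\ref{lem:chain}(c) gives $\ip d{W_H}\lesssim\eps_0$. So $\phi(\hat\pi,\hat\mu)\lesssim\eps_0$, and the cost is $\tO(1/\eps_0)$.

\textbf{Choice of $\eps_0$.}
The three errors in the theorem are at most $(\Lambda\log(1/\eps_0))^c\eps_0$, with a further factor $1/\nu_{\min}$ in case (ii). Let $\eps_0$ be the largest number $2^{-j}\le1/(4S^2)$ for which this bound is at most $\eps$. Then $1/\eps_0$ is $\tO(1/\eps)$ in cases (i) and (iii), and $\tO(1/(\nu_{\min}\eps))$ in case (ii).
\end{proof}

\section{Technical Lemmata}\label{app:tech}

\subsection{Markov chains}

\begin{lemma}\label{lem:chain}
Let $P=P^\pi_\mu$, let $x$ be zero-sum, and let $H\ge1$ be an integer.
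\begin{enumerate}
\item[(a)] We have $\|x\|_1\le2\kappa\|x(I-\gamma P)\|_1$, and $\spn(f)\le2\kappa\spn((I-\gamma P)f)$ for every $f$.
\item[(b)] Some convex combination $\bar P$ of $I,P,\dots,P^H$, not depending on $x$, satisfies $\|x\bar P\|_1\le2e^{-H/t_0}\|x\|_1$. The same bound holds for $\|xK_\mu^H\|_1$.
\item[(c)] For $f\ge0$, we have $\ip{d^\pi_{\xi,\mu}}f\le2\max_{0\le t\le H}\ip{\xi P^t}f+2e^{-H/t_0}\|f\|_\infty$.
\item[(d)] We have $\|d^\pi_{\xi,\mu}-d^\pi_{\xi,\mu'}\|_1\le2\kappa L\|\mu-\mu'\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $(1-\gamma)\|x\|_1\le\|x(I-\gamma P)\|_1$ and $x(I-P)=x(I-\gamma P)-(1-\gamma)xP$. So $\|x(I-P)\|_1\le2\|x(I-\gamma P)\|_1$, and the second inequality in \eqref{eq:kappa} gives the first claim. In particular, $I-\gamma P$ is a bijection of the zero-sum vectors. Write $\delta_s-\delta_{s'}=x(I-\gamma P)$ with $\|x\|_1\le4\kappa$, and pair both sides with $f$ to get the second claim.

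(b) Let $G=\frac1{4\kappa}\sum_{i<4\kappa}P^i$. Then
\[
\|xG\|_1\le\kappa\|xG(I-P)\|_1=\tfrac14\|x-xP^{4\kappa}\|_1\le\tfrac12\|x\|_1 .
\]
Take $\bar P=G^{\lfloor H/(4\kappa)\rfloor}$ and use $t_0\ge8\kappa$. For $K_\mu^H$, iterate the first inequality in \eqref{eq:kappa}.

(c) Let $d=d^\pi_{\xi,\mu}$. Iterating \eqref{eq:flow} gives $d\le(1-\gamma)\sum_{t<H}\gamma^t\xi P^t+dP^i$ for each $0\le i\le H$. By averaging over $i$, we may replace $dP^i$ by $d\bar P$. By (b), $\ip{d\bar P}f\le\ip{\xi\bar P}f+2e^{-H/t_0}\|f\|_\infty$.

(d) Let $d'=d^\pi_{\xi,\mu'}$. By \eqref{eq:flow}, $(d-d')(I-\gamma P)=\gamma d'(P-P^\pi_{\mu'})$. Apply (a) and \ref{a:lip}.
\end{proof}

\begin{lemma}\label{lem:hell}
For $q,q'\in\cP(\cS)$, $N\ge1$ and $0\le f\le N$,
\[
\ip qf\le(1+1/N)\ip{q'}f+2N^2\|\sqrt q-\sqrt{q'}\|_2^2 .
\]
\end{lemma}

\begin{proof}
By Young's inequality, $q\le(1+1/N)q'+(1+N)(\sqrt q-\sqrt{q'})^2$ coordinatewise. Multiply by $f$ and sum.
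\end{proof}

\subsection{The regularized best response}\label{app:bellman}

For $q,q'\in\mathbb R^{\cA}$ and $X=(q'-q)/\eta$, we have $\KL(\sm(q)\|\sm(q'))=\log\E e^X-\E X$, with expectations under $\sm(q)$. Hoeffding's lemma and Pinsker's inequality give
\begin{equation}\label{eq:softmax}
\KL(\sm(q)\|\sm(q'))\le\frac{\spn(q-q')^2}{8\eta^2},\qquad\|\sm(q)-\sm(q')\|_1\le\frac{\spn(q-q')}{2\eta}.
\end{equation}

\begin{lemma}\label{lem:bellman}
The equation $T_\mu V_\mu=V_\mu+g_\mu$ has a solution. Every solution satisfies $\spn(V_\mu)\le2\kappa R$ and
\begin{equation}\label{eq:gap}
\max_{\pi'}J(\pi',\mu,\xi)-J(\pi,\mu,\xi)=\eta\sum_sd^\pi_{\xi,\mu}(s)\,\KL\bigl(\pi(\cdot|s)\,\|\,\pi_\mu(\cdot|s)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For any solution, $\eta\log\pi_\mu(a|s)=Q_\mu(s,a)-V_\mu(s)-g_\mu$. So for any $\pi$, state by state,
\[
r^\pi_\mu=(I-\gamma P^\pi_\mu)V_\mu+g_\mu-\eta\KL(\pi\|\pi_\mu).
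\]
Taking $\pi=\pi_\mu$ and using Lemma~\ref{lem:chain}(a) gives the span bound. Pairing with $d^\pi_{\xi,\mu}$ and using \eqref{eq:flow} gives
\[
J(\pi,\mu,\xi)=(1-\gamma)\ip\xi{V_\mu}+g_\mu-\eta\ip{d^\pi_{\xi,\mu}}{\KL(\pi\|\pi_\mu)},
\]
which implies \eqref{eq:gap}.

For $\gamma<1$, a solution exists because $T_\mu$ is a contraction. Shift it so that $\min V_\mu=0$, adjusting $g_\mu$ accordingly. By the span bound, $(V_\mu,g_\mu)$ stays bounded as $\gamma\uparrow1$. Any limit point is a solution for $\gamma=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Take any solutions at $\mu$ and $\mu'$. Put $w=V_\mu-V_{\mu'}$ and
\[
q=r(\cdot,\cdot,\mu)-r(\cdot,\cdot,\mu')+\gamma(P_\mu-P_{\mu'})V_{\mu'} .
\]
Then $Q_\mu-Q_{\mu'}=q+\gamma P_\mu w$ and $\|q\|_\infty\le2\kappa RL\|\mu-\mu'\|_2$. By the mean value theorem for log-sum-exp, there is a policy $\bar\pi$ such that
\[
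(T_\mu V_\mu-T_{\mu'}V_{\mu'})(s)=\sum_a\bar\pi(a|s)(Q_\mu-Q_{\mu'})(s,a).
\]
Thus $(I-\gamma P^{\bar\pi}_\mu)w$ differs by a constant from $s\mapsto\sum_a\bar\pi(a|s)q(s,a)$. Lemma~\ref{lem:chain}(a) gives $\spn(w)\le4\kappa\|q\|_\infty$. For $\mu=\mu'$, this shows that $V_\mu$ is unique up to a constant. In general,
\[
\spn(Q_\mu-Q_{\mu'})\le6\kappa\|q\|_\infty\le L_Q\|\mu-\mu'\|_2 .
\]

By \eqref{eq:softmax}, each row of $K_\mu-K_{\mu'}$ has $\ell_1$ norm at most $(L+L_Q/(2\eta))\|\mu-\mu'\|_2$. So $F$ is continuous. The bound on $\lambda_\mu-\lambda_{\mu'}$ follows from \eqref{eq:kappa} and the identity $(\lambda_\mu-\lambda_{\mu'})(I-K_\mu)=\lambda_{\mu'}(K_\mu-K_{\mu'})$.

By Brouwer's theorem, $\mu\mapsto\lambda_\mu$ has a fixed point, which gives an MFNE. For any MFNE we have $d^{\pi_\star}_{\mu_\star,\mu_\star}=\mu_\star$. So \eqref{eq:gap} forces $\pi_\star=\pi_{\mu_\star}$ on the support of $\mu_\star$. Hence $\mu_\star K_{\mu_\star}=\mu_\star$ and $F(\mu_\star)=0$.
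\end{proof}

\subsection{An effective horizon independent of the discount factor}

\begin{lemma}\label{lem:vi}
For all $\gamma\in[0,1]$ and $H\ge1$, we have $\spn(T_\mu^{H-1}0-V_\mu)\le3\kappa R\,e^{-H/t_0}$.
\end{lemma}

\begin{proof}
Let $K=K_\mu$ and $u_h=T_\mu^h0-T_\mu^hV_\mu$. This differs from $T_\mu^h0-V_\mu$ by a constant, and
\[
u_{h+1}(s)=\eta\log\sum_a\pi_\mu(a|s)\exp\{\gamma(P_\mu u_h)(s,a)/\eta\}.
\]
So $\spn(u_h)$ is nonincreasing and at most $2\kappa R$. We claim that
\begin{equation}\label{eq:contract}
\spn(u_{h+\kappa})\le e^{-\kappa/t_0}\spn(u_h).
\end{equation}
This is trivial for $\gamma=0$, so let $\gamma>0$. Adding a constant to $u_h$ shifts the later iterates by constants. We may therefore assume that $-D\le u_h\le0$, where $D=\spn(u_h)$.

Put $v_i=\gamma^{-i}u_{h+i}$. Jensen's inequality, together with $\E e^{cX}\le(\E e^X)^c$ for $c=\gamma^{i+1}\le1$, gives
\[
Kv_i\le v_{i+1}\le\eta\log Ke^{v_i/\eta}.
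\]
Let $f_1=\eta(1-e^{v_0/\eta})\ge0$ and $f_2=v_0+D\ge0$. Iterating, and using $\log t\le t-1$, we get $K^\kappa f_2-D\le v_\kappa\le-K^\kappa f_1$.

By \eqref{eq:kappa}, the coordinatewise minimum of any two rows of $K^\kappa$ has mass at least $1/2$. Hence
\[
v_\kappa(s)-v_\kappa(s')\le D-K^\kappa f_1(s)-K^\kappa f_2(s')\le D-\tfrac12\min(f_1+f_2).
\]
The map $t\mapsto\eta(1-e^{-t/\eta})+D-t$ is nonincreasing on $[0,D]$. So $f_1+f_2\ge\eta(1-e^{-D/\eta})\ge\eta D/(\eta+D)$. Therefore
\[
\spn(u_{h+\kappa})\le\spn(v_\kappa)\le D\Bigl(1-\frac1{2(1+2\kappa R/\eta)}\Bigr),
\]
which proves \eqref{eq:contract}. To conclude, use $\kappa\lfloor(H-1)/\kappa\rfloor\ge H-\kappa$ and $2e^{\kappa/t_0}\le3$.
\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lb1}}

\textbf{Step 1: the games.}
Let $\cS=\{0,\dots,S-1\}$, $\cA=\{-1,1\}$ and $\varrho=200\eps\le1$. The initial state is $1$. A game is indexed by a sign $\sigma$ and a distribution $\theta$ supported on $\{1,\dots,S-1\}$. Define
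\[
h(\mu)=\tfrac14(\varrho-\|\mu-\theta\|_2)_+,\qquad\Phi(\mu)=(1-h(\mu))\theta+h(\mu)\delta_0,
\]
\[
P(\cdot|s,a,\mu)=\Phi(\mu),\qquad r(s,a,\mu)=\mathbf 1\{s=0,\ a=\sigma\}.
\]
We have $\|\Phi(\mu)-\Phi(\mu')\|_1\le\frac12\|\mu-\mu'\|_2$, and all rows of $P^\pi_\mu$ are equal. So \ref{a:lip}--\ref{a:mix} hold with the stated constants.

\textbf{Step 2: an $\eps$-MFNE reveals $\sigma$.}
For any pair $(\pi,\mu)$, the distribution $\lambda=\lambda_{\pi,\mu}=\Phi(\mu)$ satisfies $\|\lambda-\theta\|_2\le2h(\mu)\le\varrho/2$. Thus $h(\lambda)\ge\varrho/8$. The measure $d^\pi_{\lambda,\lambda}=(1-\gamma)\lambda+\gamma\Phi(\lambda)$ therefore gives state $0$ mass at least $\varrho/16$.

Actions do not affect transitions, so $\pi_\lambda(\sigma|0)=e/(1+e)>0.73$. If $\pi(\sigma|0)\le1/2$, then \eqref{eq:gap} and Pinsker's inequality give
\[
\phi(\pi,\mu)\ge\frac\varrho{16}\cdot2(0.23)^2>\eps .
\]
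So every $\eps$-MFNE has $\pi(\sigma|0)>1/2$, whichever $\mu$ is returned.

\textbf{Step 3: coupling.}
Draw $\sigma$ and $\theta$ independently and uniformly. Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $\theta$, and let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$. If interaction $t$ is a step with population $\mu$, let the next state be $0$ when $U_t<h(\mu)$, and $Y_t$ otherwise.

Compare this with a null run, which uses the same internal randomness, but in which a step at time $t$ always leads to $Y_t$ with reward zero. Let $\mu_t$ be the population chosen at time $t$ in the null run, with any fixed value if there is no step. The two runs coincide outside the event $\mathcal E=\{\exists t:U_t<h(\mu_t)\}$, and
\begin{equation}\label{eq:hit}
\Prob(\mathcal E)\le\frac\varrho4\sum_{t=1}^n\Prob(\|\mu_t-\theta\|_2<\varrho).
\end{equation}
The output of the null run is independent of $\sigma$. By Step 2, the average probability of success is at most $\frac12+\Prob(\mathcal E)$. We may assume that $n\ge1$.

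\textbf{Step 4: locating $\theta$.}
Let $\Sigma_m(n)=\sum_y\max_\theta\theta^{\otimes n}(y)$, where $y$ ranges over words of length $n$ on $m$ letters. For $0<j<n$,
\[
\binom nj\Bigl(\frac jn\Bigr)^j\Bigl(1-\frac jn\Bigr)^{n-j}\le\sqrt{\frac n{\pi j(n-j)}}
\]
\citep[Lemma~17.5.1]{cover06}, where $\pi$ denotes the usual constant. By convexity, $\sum_{0<j<n}(j(n-j))^{-1/2}\le\int_0^n(t(n-t))^{-1/2}\,dt=\pi$. Hence $\Sigma_2(n)\le2+\sqrt{\pi n}\le4\sqrt n$. Separating the occurrences of one letter gives $\Sigma_m(n)\le\Sigma_2(n)\max_{n'\le n}\Sigma_{m-1}(n')$. Since $\Sigma_1=1$, we obtain $\Sigma_{S-1}(n)\le(4\sqrt n)^{S-2}$.

The $S-2$ free coordinates of $\theta$ have density $(S-2)!$. So a ball of radius $\varrho$ has prior mass at most $(2S\varrho)^{S-2}$. Given the internal randomness, $\mu_t$ is a function of $y=(Y_1,\dots,Y_n)$, and
\[
\Prob(\|\mu_t-\theta\|_2<\varrho)=\sum_y\E\bigl[\theta^{\otimes n}(y)\,\mathbf 1\{\|\mu_t(y)-\theta\|_2<\varrho\}\bigr]\le(8S\varrho\sqrt n)^{S-2}.
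\]
The hypothesis on $n$ says that $n^{S/2}\varrho^{S-1}\le(8S)^{-S}$. By \eqref{eq:hit},
\[
\Prob(\mathcal E)\le\tfrac14(8S)^{S-2}n^{S/2}\varrho^{S-1}\le\frac1{256S^2}<0.01 .
\]
The average probability of success is below $0.51$, so the same is true for some game.\qed

\subsection{Proof of Theorem~\ref{thm:lb2}}

Let $\cA=\{-1,1\}$, $D=9\sqrt\eps\le1/4$ and $\sigma\in\{-1,1\}$. In game $\sigma$, action $a$ leads to state $1$ with probability $\frac12+\sigma aD$, and otherwise to a state drawn uniformly from $\cS\setminus\{1\}$. This law does not depend on the current state or on $\mu$. The reward is $\mathbf 1\{s=1\}$.

The Bellman equation gives $V_\mu(1)-V_\mu(s)=1$ for $s\ne1$. Hence $\pi_\mu(\sigma|s)=\frac12+\frac12\tanh(\gamma D)$ for all $s$ and $\mu$. So $K_\mu$ has equal rows and does not depend on $\mu$, which gives $\tau=1$. For every $\pi$ and every zero-sum $x$, we have $\|xP^\pi_\mu\|_1\le2D\|x\|_1\le\frac12\|x\|_1$, so $\kappa=2$ is valid. The other assumptions are immediate.

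For any $(\pi,\mu)$, the measure $d^\pi_{\lambda,\lambda}=\lambda$ gives state $1$ mass at least $1/4$. Also $\tanh(\gamma D)\ge D/3$. If $\pi(\sigma|1)\le1/2$, then \eqref{eq:gap} and Pinsker's inequality give $\phi(\pi,\mu)\ge D^2/72>\eps$. The learner therefore yields a test for $\sigma$ with both error probabilities at most $\delta$.

The KL divergence between the two games for one interaction is at most $4D^2/(\frac14-D^2)\le22D^2\le1800\eps$. By the chain rule, the divergence between the laws of the two histories is at most $1800n\eps$. The Bretagnolle--Huber inequality states that the two error probabilities of any test add up to at least $\frac12e^{-\KL}$ \citep[Theorem~14.2]{ls20}. Hence $2\delta\ge\frac12e^{-1800n\eps}$, which is the claim.\qed

\end{document}
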